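# The price of positive definiteness in regularization networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether an indefinite kernel in least squares regression can be replaced by a positive semi-definite kernel chosen without knowledge of the input distribution. We work under Wu's trace condition and source condition of order $r$, without requiring full support, and measure the mean square error of untruncated estimators. For each sample size $m$ we give rank two problems on which the indefinite network has error $O(m^{-\min\{1,2r\}})$, while kernel ridge regression has worst case error at least $c_rm^{-2r/(1+2r)}$. The lower bound covers every positive semi-definite kernel and every positive regularization parameter fixed before sampling, even if each input is given an independent random tag. For $0<r\le1$ it is sharp up to a factor $(\log m)^4$: from any continuous kernel we construct a positive semi-definite kernel on tagged inputs, depending on $m$ and $r$, which attains this rate.

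**Keywords:** Indefinite kernel; Regularization network; Kernel ridge regression; Lower bounds; Capacity independent rates

## 1. Introduction

Many useful similarity measures, such as alignment scores and functions of non-Euclidean distances, are not positive semi-definite. One can use such a measure as it stands, or look for a positive semi-definite substitute. This paper determines the worst case cost of the second choice in least squares regression, when the substitute is fixed before the data are seen.

Let $X$ be a compact metric space and $K:X\times X\to\mathbb R$ a continuous kernel. Let $(x_i,y_i)_{i=1}^m$ be an independent sample from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. The indefinite kernel network is $f_{\mathbf z}=\sum_j\alpha_jK(\cdot,x_j)$, where $\alpha$ minimizes

$$
\frac1m\sum_{i=1}^m\Big(y_i-\sum_{j=1}^m\alpha_jK(x_i,x_j)\Big)^2+\lambda m\sum_{j=1}^m\alpha_j^2. \tag{1.1}
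$$

Sun and Wu [16] proved its consistency. Wu [17] analyzed it through the positive semi-definite kernel $K_0$ whose integral operator is $L_{K_0}=(L_KL_K^*)^{1/2}$. Under a trace condition and the source condition $f_\rho\in L_{K_0}^r(L^2_{\rho_X})$, he obtained the $L^2$ rate $m^{-r/(3+2r)}$ for $1/2<r\le2$. Guo and Shi [12] later proved optimal capacity dependent rates, which improve as the singular values of $L_K$ decay faster; see also [14].

In the closing discussion of [17], Wu compares the network with ridge regression based on $K_0$, whose capacity independent $L^2$ rate is $m^{-r/(1+2r)}$ for $r\le1$. He cautions that this need not justify a preference for definite kernels, because a good one may exist without being constructible. Indeed, $K_0$ depends on the unknown marginal. So does the conversion of similarity functions into kernels in [1]. We therefore ask how well a definite kernel can perform if it may depend on $K$, $m$ and $r$, but not on $\rho$.

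We use Wu's two conditions with normalized constants, and we allow marginals without full support. In terms of the mean square error, the answer has two parts.

- **The capacity independent rate is a barrier.** There are problems with $L_K$ of rank two on which (1.1) has error $O(m^{-\min\{1,2r\}})$, while untruncated ridge regression with any definite kernel and any $\lambda>0$ has worst case error at least $c_rm^{-2r/(1+2r)}$. With rank $2J$ and the loss of a factor $J\le m^{1/(1+2r)}$, the lower bound holds even if an oracle picks the best of $J$ prescribed methods for each $\rho$ (Theorem 5.3).
- **The barrier can be reached.** For $0<r\le1$ and every continuous $K$, an explicit piecewise constant definite kernel attains $O((\log m)^4m^{-2r/(1+2r)})$ (Theorem 5.4). This kernel acts on inputs carrying independent random tags. The lower bound allows such tags too.

For each $0<r\le1$, the two bounds hold up to logarithms for a single continuous kernel and all large $m$ (Corollary 5.6).

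Earlier limitations of definite kernels are of two main kinds. Embedding arguments [3] show that the targets have no representation of small norm, and they underlie the separation for $\ell_1$ methods in [2]. They do not bound the error of ridge regression with an arbitrarily small parameter. Dimension arguments do bound the error, but they use only that the estimator lies in an $m$-dimensional space determined by the inputs, so they apply equally to (1.1). The gap between the two kinds of bound is discussed in [13, Section 3.3]. To our knowledge, no earlier result separates the rate of (1.1) from that of ridge regression with unrestricted kernel and parameter.

Both of our bounds come from a link between ridge regression and triangular, or one-pass, recursions. Section 2 introduces the problems. Sections 3 and 4 show that on a large quasirandom space a definite method can exploit $K$ only through such a recursion, and that conversely such recursions are limits of definite methods. Section 5 derives the rates, and Section 6 discusses their scope.

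## 2. Structure of the learning problems

Write the singular value decomposition of $L_Kf=\int K(\cdot,t)f(t)\,d\rho_X(t)$ as $L_K=\sum_\ell\sigma_\ell\,\phi_\ell\otimes\psi_\ell$. Put $L_{K_0}=(L_KL_K^*)^{1/2}$ and $L_{K_1}=(L_K^*L_K)^{1/2}$. For $r>0$, let $\mathcal P_r(K)$ be the set of distributions satisfying the following versions of the assumptions in [17].

**Assumption 1.** For $\rho_X$-almost every $x$, $\ \sum_\ell\sigma_\ell\phi_\ell(x)^2\le1$ and $\sum_\ell\sigma_\ell\psi_\ell(x)^2\le1$.

**Assumption 2.** $f_\rho=L_{K_0}^rg$ with $\|g\|_{L^2_{\rho_X}}\le1$, and $\mathbb E(y-f_\rho(x))^2\le1$.

These imply $\sum_\ell\sigma_\ell\le1$, $\|f_\rho\|_{L^2_{\rho_X}}\le1$ and $\mathbb Ey^2\le2$.

**Definition 2.1.** A *definite method* $\mathcal M$ for sample size $m$ consists of a probability space $U$, a measurable symmetric positive semi-definite kernel $G$ on $X\times U$, and a number $\lambda>0$. Every input, including the test input, receives an independent tag from $U$. With $\zeta_i=(x_i,u_i)$ and $\zeta=(x,u)$, the prediction and the risk are

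$$
\hat f(\zeta)=[G(\zeta,\zeta_j)]_j\,\big([G(\zeta_i,\zeta_j)]_{i,j}+m\lambda I\big)^{-1}\mathbf y,
\qquad
\mathcal R(\mathcal M,\rho)=\mathbb E\big(\hat f(\zeta)-f_\rho(x)\big)^2 .
$$

If $U$ is a single point, this is ordinary kernel ridge regression.

For any number of tagged points, let $\Gamma=[G(\zeta_i,\zeta_j)]+m\lambda I$. For a positive definite matrix $\Gamma$, define

$$
P(\Gamma)=\big(\operatorname{diag}\Gamma^{-1}\big)^{-1}\Gamma^{-1}.
$$

Take $n=m+1$ points. By block inversion, the prediction at the $i$th point from the other $m$ is $((I-P(\Gamma))\mathbf y)_i$. If the noise is independent of $x$ and has variance one, exchangeability gives

$$
\mathcal R(\mathcal M,\rho)=\frac1n\,\mathbb E\Big[\|P(\Gamma)\mathbf f\|^2+\|P(\Gamma)-I\|_F^2\Big],
\qquad \mathbf f=(f_\rho(x_i))_{i=1}^n, \tag{2.1}
$$

where $\|\cdot\|_F$ is the Frobenius norm.

We now describe the kernel for the lower bound. Identify $\mathbb F_3$ with $\{-1,0,1\}$ and set

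$$
X_d=\mathbb F_3^d,\qquad K(x,t)=x\cdot t \bmod 3\quad(x\ne t),\qquad K(x,x)=0 .
$$

Give $X_d$ the uniform measure and $\Omega=X_d\times U$ the product measure. For a bounded function $F$ on $\Omega^2$, the cut norm $\|F\|_\square$ is the supremum of $|\mathbb E F(\zeta,\zeta')v(\zeta)v'(\zeta')|$ over measurable $v,v':\Omega\to[0,1]$. The matrix $3^{-d/2}[e^{2\pi i\,x\cdot t/3}]$ is unitary. Expanding an indicator in characters therefore gives, for every $U$,

$$
\big\|1_{\{K=\gamma\}}-\tfrac13\big\|_\square\le3^{-d/2}+3^{-d},\qquad\gamma\in\{-1,0,1\}. \tag{2.2}
$$

A *pattern* $\kappa$ assigns a value $\kappa_{ij}=\kappa_{ji}\in\{-1,0,1\}$ to each pair of distinct indices. It is *simple* if it is nonzero on at most one pair. For independent points of $\Omega$, let $\mathsf E_\kappa$ be the event that $K(x_i,x_j)=\kappa_{ij}$ for all $i\ne j$.

**Lemma 2.2.** *Fix a pattern $\kappa$ on $N$ indices and disjoint index sets $I_1,I_2$. As $d\to\infty$, we have $\Pr(\mathsf E_\kappa)\to3^{-\binom N2}$ and*

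$$
\mathbb E[F_1F_2\mid\mathsf E_\kappa]=\mathbb E[F_1\mid\mathsf E_{\kappa|I_1}]\;\mathbb E[F_2\mid\mathsf E_{\kappa|I_2}]+o(1),
$$

*uniformly over $[0,1]$-valued functions $F_1,F_2$ of the points indexed by $I_1,I_2$ respectively.*

**Proof.** Consider a pair $\{i,j\}$ contained in neither $I_1$ nor $I_2$, and fix all other points. Apart from the indicator of this pair, the factors of $F_1F_21_{\mathsf E_\kappa}$ multiply to a function $v(\zeta_i)v'(\zeta_j)$. By (2.2), that indicator can be replaced by $1/3$ with error $o(1)$. Doing this for all such pairs, and also with $I_1=I_2=\emptyset$, proves both claims. $\square$

Fix $J\ge1$. A *type* is a pair $a=(c,s)$ with cell $c\in\{-J,\dots,J\}$ and sign $s=\pm1$. Define

$$
k(a,a')=ss'\,1_{\{c=-c'\ne0\}}.
$$

Let $\theta\in\mathbb R^J$ satisfy $0<|\theta_j|\le\theta_*:=1/(4J)$. Under the law $\pi_\theta$, each of the cells $j$ and $-j$ has mass $|\theta_j|$, cell $0$ has the remaining mass, and the sign is uniform and independent of the cell. The functions

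$$
\varphi_j(c,s)=(2|\theta_j|)^{-1/2}\,s\,\big(1_{\{c=j\}}+\operatorname{sgn}(\theta_j)1_{\{c=-j\}}\big)
$$

are orthonormal in $L^2_{\pi_\theta}$ and satisfy $L_k\varphi_j=\theta_j\varphi_j$. Put $f_\theta=J^{-1/2}\sum_j|\theta_j|^r\varphi_j$.

A *planting* of multiplicity $\mu$ is a family of distinct points $x_{a,p}\in X_d$, $1\le p\le\mu$, with $K(x_{a,p},x_{a',p'})=k(a,a')$. It defines a distribution $\rho$ as follows. Draw $a$ from $\pi_\theta$ and $p$ uniformly, and set $x=x_{a,p}$ and $y=f_\theta(a)\pm1$ with an independent uniform sign. Let $\mathcal Q_d$ be the family of these distributions, over all $\theta$ and all plantings.

**Lemma 2.3.** *Every $\rho\in\mathcal Q_d$ belongs to $\mathcal P_r(K)$, and $L_K$ has rank $2J$. If $0<\lambda\le m^{-3}$, the network (1.1) satisfies*

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}^2\le C_r\big(J/m+m^{-2r}\big).
$$

**Proof.** The nonzero eigenvalues of $L_K$ are $\pm|\theta_j|$, with eigenfunctions $(2|\theta_j|)^{-1/2}s(1_{\{c=j\}}\pm1_{\{c=-j\}})$. Both sums in Assumption 1 equal $1_{\{c\ne0\}}$, and Assumption 2 holds by construction.

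Let $N_c$ be the number of sample points in cell $c\ne0$, and let $\bar y_c$ be the mean of $s_iy_i$ over them. Problem (1.1) separates over the cells. Its solution vanishes on cell $0$, and on cell $c$ it equals

$$
w_c\,\bar y_c\,s,\qquad w_c=\frac{N_cN_{-c}}{N_cN_{-c}+\lambda m^2},
$$

understood as zero if $N_c=0$. A cell of mass $\sigma$ contributes at most $\sigma\,\mathbb E[1_{\{N_c>0\}}/N_c]\le2/m$ to the variance, for any $\lambda$. It contributes

$$
\frac{\sigma^{2r}}{2J}\,\mathbb E(1-w_c)^2\le\frac{\sigma^{2r}}{2J}\big(2e^{-m\sigma}+m^{-2}\big)
$$

to the squared bias. Sum over the $2J$ cells and use $\sigma^{2r}e^{-m\sigma}\le(2r/m)^{2r}$. $\square$

## 3. Approximation of Gram matrices

Samples with different patterns consist of different points, so their Gram matrices under an arbitrary $G$ have no evident relation. We show that they can be coupled so that each entry responds only to the value of $K$ on its own pair. Since $\Gamma$ may be arbitrarily ill conditioned, rounding its entries would not do.

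We use three standard facts.

**(F1)** Semialgebraic sets are closed under Boolean operations and projections. The sections of a fixed semialgebraic set have finite VC dimension. Those sections that are subsets of $\mathbb R$ consist of a bounded number of points and intervals [8].

**(F2)** A class of measurable sets of VC dimension at most $V$ has an $\varepsilon$-net in $L^1$ of any probability measure, of size bounded in terms of $V$ and $\varepsilon$ [9].

**(F3)** Given finitely many measurable functions $\Omega^2\to[0,1]$ and $\varepsilon>0$, there is a finite partition of $\Omega$ such that averaging over products of parts changes each function by at most $\varepsilon$ in cut norm. The number of parts is bounded in terms of $\varepsilon$ and the number of functions [10].

The first step of the proof below adapts the random sampling technique of [7]. Related regularity results appear in [5,6].

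A *table* $g$ of size $N$ consists of real numbers $g_{ii}$ and $g_{ij}(\gamma)=g_{ji}(\gamma)$, for $i\ne j$ and $\gamma\in\{-1,0,1\}$. For a pattern $\kappa$, let $g[\kappa]$ be the matrix with diagonal entries $g_{ii}$ and off-diagonal entries $g_{ij}(\kappa_{ij})$.

**Theorem 3.1.** *Let $\mathcal A$ be a finite semialgebraic partition of the symmetric $N\times N$ matrices, and let $\varepsilon>0$. If $d\ge d_0(N,\mathcal A,\varepsilon)$, then for every definite method on $X_d$ there is a random table $g$ such that*

$$
\Big|\Pr\{g[\kappa]\in A\}-3^{\binom N2}\Pr\big(\{\Gamma\in A\}\cap\mathsf E_\kappa\big)\Big|\le\varepsilon \tag{3.1}
$$

*for all $\kappa$ and all $A\in\mathcal A$. Here $\Gamma$ is formed from $N$ independent points of $\Omega$.*

**Proof.** We treat one pair of indices at a time. Suppose that for the pairs in a set $\mathcal E$ we have defined $g_{ij}(\gamma)$ as a function of $\zeta_i,\zeta_j$ and an independent auxiliary variable $\omega$. Let $\Gamma^{\mathcal E}[\kappa]$ be $\Gamma$ with these entries replaced by $g_{ij}(\kappa_{ij})$, and put

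$$
p_{\mathcal E}(\kappa,A)=\mathbb E\Big[1_A(\Gamma^{\mathcal E}[\kappa])\prod_{\{i,j\}\notin\mathcal E}3\cdot1_{\{K(x_i,x_j)=\kappa_{ij}\}}\Big].
$$

With $g_{ii}=\Gamma_{ii}$, the two terms in (3.1) correspond to the full and the empty set $\mathcal E$. It suffices to add one pair, say $\{1,2\}$, while changing every $p_{\mathcal E}(\kappa,A)$ by an arbitrarily small amount, uniformly over the method, for large $d$.

*Step 1: reduction to finitely many values.* Let $w=(\zeta_3,\dots,\zeta_N,\omega)$. The entries of all the matrices $\Gamma^{\mathcal E}[\kappa]$, other than those of the pair $\{1,2\}$, can be listed in two real vectors $\xi(\zeta_1,w)$ and $\xi'(\zeta_2,w)$. Let $\Phi(t,\xi,\xi')$ record, for every $\kappa$, the part of $\mathcal A$ containing the matrix when the remaining entry is $t$. This is a fixed semialgebraic map with finite range. By (F1), it has a bounded number of discontinuities in $t$, which we call breakpoints.

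Take independent copies $w_1,\dots,w_H$ of $w$. For given $(\zeta_1,\zeta_2)$, their breakpoints divide $\mathbb R$ into $O(H)$ points and open intervals. Number these pieces from left to right, and let $e(\zeta_1,\zeta_2)$ be the number of the piece containing $G(\zeta_1,\zeta_2)$. Choose a point $t_e$ in the $e$th piece by a fixed rule: the midpoint of a bounded piece, the point at distance one from the end of a ray, and $0$ for the whole line or a nonexistent piece. By (F1), each $t_e$ is a semialgebraic function of $(\xi(\zeta_1,w_h))_h$ and $(\xi'(\zeta_2,w_h))_h$.

Replace $G(\zeta_1,\zeta_2)$ by $t_{e(\zeta_1,\zeta_2)}$. If this changes $\Phi$, then on one side of $G(\zeta_1,\zeta_2)$, counting the point itself, $w$ has a breakpoint strictly nearer than all those of $w_1,\dots,w_H$. By exchangeability this has probability at most $2/(H+1)$. Take $H$ large, and fix values of $w_1,\dots,w_H$ for which this bound holds.

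Let $I_{\gamma,e}$ be the indicator that $K(x_1,x_2)=\gamma$ and $e(\zeta_1,\zeta_2)=e$. Up to a small error and a fixed power of $3$, the number $p_{\mathcal E}(\kappa,A)$ now equals

$$
\sum_e\mathbb E_w\,\mathbb E_{\zeta_1,\zeta_2}\big[\,3I_{\kappa_{12},e}\;F_e(\zeta_1,\zeta_2,w)\,v(\zeta_1,w)\,v'(\zeta_2,w)\big]. \tag{3.2}
$$

Here $v,v'$ collect the indicators of the other untreated pairs, and $F_e$ indicates that the matrix with entry $t_e$ lies in $A$.

*Step 2: continuity in cut norm.* For fixed $w$, the set $\{F_e=1\}$ is a fixed semialgebraic relation between a vector depending on $\zeta_1$ and a vector depending on $\zeta_2$. Its sections have VC dimension bounded independently of $w$, $d$ and the method. Take an $\varepsilon'$-net of the sections by (F2), and group the points $\zeta_1$ by the nearest element of the net. Then $F_e$ is within $\varepsilon'$ in $L^1$ of a sum of $b(\varepsilon')$ indicators of rectangles. Hence every function $\Delta$ on $\Omega^2$ with $|\Delta|\le3$ satisfies

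$$
\big|\mathbb E_{\zeta_1,\zeta_2}[\Delta F_evv']\big|\le3\varepsilon'+b(\varepsilon')\|\Delta\|_\square . \tag{3.3}
$$

*Step 3: resampling.* Apply (F3), with accuracy $\varepsilon''$, to all the functions $I_{\gamma,e}$, and denote their averages by $\bar I_{\gamma,e}$. Put

$$
\pi_{\gamma,e}=\bar I_{\gamma,e}\Big/\sum_{e'}\bar I_{\gamma,e'},
$$

using any probability vector where the denominator vanishes. The denominator is the average of $1_{\{K=\gamma\}}$ over the products of boundedly many parts. By (2.2) it tends to $1/3$ in $L^1$. Thus $\|3I_{\gamma,e}-\pi_{\gamma,e}\|_\square\le3\varepsilon''+o(1)$.

Choose $\varepsilon'$ small, then $\varepsilon''$ small, and then $d$ large. By (3.3), we may replace $3I_{\kappa_{12},e}$ by $\pi_{\kappa_{12},e}$ in (3.2) with a small error. Finally, define $g_{12}(\gamma)=t_e$, where $e$ is drawn with probabilities $\pi_{\gamma,e}(\zeta_1,\zeta_2)$ using a new coordinate of $\omega$. The modified expression is then exactly $p_{\mathcal E\cup\{\{1,2\}\}}(\kappa,A)$. $\square$

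Positivity now forces the dependence on the pattern to be small, after a symmetric normalization. In the next theorem and in Theorem 4.1, $d$ runs through any infinite set of integers. For each $d$ we are given a definite method on $X_d$, and $\Gamma_d$ is its matrix on $n$ independent points of $\Omega$.

**Theorem 3.2.** *There are numbers $\varepsilon_d\to0$ and random tables $g=g^{(d)}$ of size $n$ with the following properties.*

(i) *All matrices $g[\kappa]$ are positive definite. With $D_i=(g[0]^{-1})_{ii}$,*

$$
|g_{ij}(\gamma)-g_{ij}(0)|\sqrt{D_iD_j}\le\varepsilon_d .
$$

(ii) *For every $\kappa$ and every continuous $F$ of compact support,*

$$
\mathbb EF(P(g[\kappa]))-\mathbb E[F(P(\Gamma_d))\mid\mathsf E_\kappa]\to0 .
$$

**Proof.** Fix $N>n$. Divide $[-N,N]^{n\times n}$ into cubes of side $1/N$, and regard its complement as one more cube. Let one part of $\mathcal A$ consist of the matrices that are not positive definite. Classify the others by the cubes containing the values of $P$ at their $n\times n$ principal submatrices.

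Apply Theorem 3.1 with $\varepsilon=(N|\mathcal A|3^{\binom N2})^{-1}$. With probability at least $1-1/N$, all $g[\kappa]$ are positive definite. Average (3.1) over the extensions of a pattern on an $n$-element subset and use Lemma 2.2. This shows that each subtable of size $n$ satisfies (ii), with an error that vanishes as $d\to\infty$ and then $N\to\infty$.

Fix a table for which all $g[\kappa]$ are positive definite. Let $\bar g$ be the mean of $g[\kappa]$ over uniform $\kappa$, and put $\bar A=\bar g^{-1}$ and $Z=g[\kappa]-\bar g$. With addition modulo $3$,

$$
3\bar g=g[\kappa]+g[\kappa+1]+g[\kappa+2].
$$

Thus $-\bar g\preceq Z\preceq2\bar g$, and so $\operatorname{tr}(\bar AZ\bar AZ)\le4N$. The matrix $Z$ has zero diagonal, and its entries above the diagonal are independent and centered, with variances $v_{ij}$, say. Taking the mean over $\kappa$ gives

$$
\sum_{i<j}v_{ij}\big(\bar A_{ii}\bar A_{jj}+\bar A_{ij}^2\big)\le2N .
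$$

Choose an $n$-element subset $I$ uniformly. The part of this sum inside $I$ has mean at most $2n^2/N$. Also $Z_{ij}^2\le3v_{ij}$ for every pattern, and the matrix $A'=(\bar g_I)^{-1}$ satisfies $A'_{ii}\le\bar A_{ii}$. Therefore

$$
\max_\kappa\sum_{i,j\in I}|Z_{ij}|\sqrt{A'_{ii}A'_{jj}}\to0
$$

in probability as $N\to\infty$. This sum bounds $\|A'^{1/2}Z_IA'^{1/2}\|$. Once it is below $1/2$, we have $g[0]_I\succeq\bar g_I/2$, so $D_i\le2A'_{ii}$ for the subtable on $I$.

Let $N\to\infty$ sufficiently slowly with $d$. Then (i) holds for some $\varepsilon_d\to0$, outside an event of vanishing probability. On that event, replace the subtable by the one with $g[\kappa]$ equal to the identity for all $\kappa$. $\square$

## 4. Triangular expression of ridge regression

The small perturbations in Theorem 3.2 can still affect the predictions, because the ratios $D_i/D_j$ may be unbounded. They can do so in one direction only.

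**Theorem 4.1.** *Suppose that the laws of $P(\Gamma_d)$ given $\mathsf E_\kappa$ are tight for every simple pattern $\kappa$. Then there are random matrices $P_0,C_1,C_2$ and random integer levels $\ell(1),\dots,\ell(n)$ with*

$$
(P_0)_{ii}=1,\qquad (P_0)_{ij}=0\ \text{ if }\ell(i)<\ell(j),\qquad (C_1)_{ij}=(C_2)_{ij}=0\ \text{ if }\ell(i)\le\ell(j), \tag{4.1}
$$

*and with the following property. Along a subsequence, for every pattern $\kappa$, the law of $P(\Gamma_d)$ given $\mathsf E_\kappa$ converges to that of*

$$
P_\infty[\kappa]=P_0\,(I+C[\kappa]P_0)^{-1},\qquad C[\kappa]_{ij}=(C_1)_{ij}\kappa_{ij}+(C_2)_{ij}\kappa_{ij}^2 . \tag{4.2}
$$

**Proof.** Take the tables of Theorem 3.2. By (ii), the matrices $P(g[\kappa])$ with $\kappa$ simple are tight. Pass to a subsequence and use Skorokhod's representation. We may then assume that these matrices converge almost surely, and that all ratios $D_i/D_j$ converge almost surely in $[0,\infty]$. We argue on one such realization.

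The relation $\lim D_i/D_j<\infty$ is a total preorder. So we can choose levels with $\ell(i)>\ell(j)$ exactly when $D_i/D_j\to0$. Write $P=P(g[0])$ and $P_0=\lim P$. The identity $P_{ij}=P_{ji}D_j/D_i$ gives the assertions about $P_0$.

Put $C_{ij}(\gamma)=(g_{ij}(\gamma)-g_{ij}(0))D_j$. If $\ell(i)\le\ell(j)$, then $D_j/D_i$ is bounded, and $C_{ij}(\gamma)\to0$ by (i).

Suppose $\ell(i)>\ell(j)$. Let $\Sigma$ be the Schur complement of $g[0]$ on $\{i,j\}$. Inverting this $2\times2$ matrix gives

$$
P_{ij}=-\Sigma_{ij}/\Sigma_{jj},\qquad 1/\Sigma_{jj}=D_j(1-P_{ij}P_{ji}).
$$

Let $\kappa$ be the simple pattern with $\kappa_{ij}=\gamma$. Passing from $g[0]$ to $g[\kappa]$ changes only the off-diagonal entry of $\Sigma$, by $g_{ij}(\gamma)-g_{ij}(0)$. Hence

$$
P(g[\kappa])_{ij}-P_{ij}=-C_{ij}(\gamma)\,(1-P_{ij}P_{ji}).
$$

The left side converges and $P_{ij}P_{ji}\to0$, so $C_{ij}(\gamma)$ converges. Its limit vanishes at $\gamma=0$ and can be written as $(C_1)_{ij}\gamma+(C_2)_{ij}\gamma^2$.

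For an arbitrary pattern, let $C$ have zero diagonal and entries $C_{ij}(\kappa_{ij})$, and let $D=\operatorname{diag}(D_i)$. Then $g[\kappa]=g[0]+CD^{-1}$, so

$$
D^{-1}g[\kappa]^{-1}=P(I+CP)^{-1}.
$$

By (4.1), $C[\kappa]P_0$ is strictly triangular in the order of the levels. The right side therefore converges to $P_\infty[\kappa]$, which has unit diagonal. Dividing each row by its diagonal entry gives $P(g[\kappa])\to P_\infty[\kappa]$. By (ii), the conditional laws converge vaguely to the law of $P_\infty[\kappa]$, and hence also weakly. $\square$

Conversely, triangular recursions can be carried out by definite methods. The relation between batch ridge regression and sequential prediction is classical; see [19]. Here we prescribe the sequential rule and build the kernel from it.

Let $X$ be any compact metric space, and let $V$ be a finite probability space with a level function $\ell:V\to\{0,1,\dots\}$. Let $C$ be a continuous function on $(X\times V)^2$ which vanishes unless its first argument has the higher level. For a sample with tags from $V$, define

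$$
\alpha_i=y_i-\sum_jC(\zeta_i,\zeta_j)\alpha_j,\qquad \hat g(\zeta)=\sum_jC(\zeta,\zeta_j)\alpha_j . \tag{4.3}
$$

**Theorem 4.2.** *For every $m$ there is a definite method, with finite $U$, piecewise constant $G$ and $\lambda=1/m$, such that every $\rho$ with $\mathbb Ey^2\le2$ satisfies*

$$
\mathcal R(\mathcal M,\rho)\le2\,\mathbb E\big(\hat g(\zeta)-f_\rho(x)\big)^2+1/m .
$$

**Proof.** Let $U=V\times\{1,\dots,B\}$, with a uniform last coordinate which $C$ ignores. Take a finite Borel partition of $X$, and let $\bar\zeta$ be $\zeta$ with $x$ replaced by a fixed representative of its part. Define

$$
G(\zeta,\zeta')=M^{1+\min\{\ell(\zeta),\ell(\zeta')\}}\Big(1_{\{\bar\zeta=\bar\zeta'\}}+C(\bar\zeta,\bar\zeta')+C(\bar\zeta',\bar\zeta)\Big). \tag{4.4}
$$

This is a finite symmetric matrix indexed by the points $\bar\zeta$. After normalization to unit diagonal, its other entries have modulus at most $\|C\|_\infty M^{-1/2}$. It is diagonally dominant, and hence positive definite, for large $M$.

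Both $\hat f(\zeta)$ and $\hat g(\zeta)$ are linear in $\mathbf y$, and we compare their weights. Divide the $j$th column of $[G(\zeta_i,\zeta_j)]+I$, and the $j$th entry of the test row, by $M^{1+\ell(\zeta_j)}$. Suppose first that the last coordinates of the $m+1$ tags are distinct. The results are then

$$
I+[C(\bar\zeta_i,\bar\zeta_j)]+O(1/M)\qquad\text{and}\qquad[C(\bar\zeta,\bar\zeta_j)]+O(1/M).
$$

The leading matrix is unit triangular, so its inverse is bounded in terms of $m$ and $\|C\|_\infty$. Thus the two weight vectors are uniformly close if the partition is fine and $M$ is large.

In the remaining case, merge the training points with equal $\bar\zeta_i$. This averages their labels and divides the ridge term by their number. The same column scaling shows that, for large $M$, the weights are bounded in terms of $m$ and $\|C\|_\infty$ alone. This case has probability at most $(m+1)^2/B$ and is independent of $\mathbf y$.

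Since $\mathbb E\|\mathbf y\|^2\le2m$, we can choose $B$, then the partition, and then $M$, so that $\mathbb E(\hat f(\zeta)-\hat g(\zeta))^2\le1/(2m)$ for all these $\rho$. $\square$

## 5. Convergence analysis

### 5.1. Preliminaries

For types $\mathbf a=(a_1,\dots,a_n)$, let $\kappa(\mathbf a)$ be the pattern $(k(a_i,a_j))$. In view of (2.1), put

$$
\mathcal L(\mathbf a,P)=\frac1n\big(\|Pf_\theta(\mathbf a)\|^2+\|P-I\|_F^2\big),\qquad f_\theta(\mathbf a)=(f_\theta(a_i))_i .
$$

For the limit in Theorem 4.1, define

$$
q(t)=\frac1n\mathbf 1^\top(I+tC_1)^{-1}\mathbf 1,\qquad
\Psi(t)=\mathbb E\Big[\frac{|t|^{2r}}{J}\,q(t)^2+\frac1n\big\|(I+tC_1)^{-1}-I\big\|_F^2\Big].
$$

**Lemma 5.1.** *If $\mathbf a$ has law $\pi_\theta^n$ and is independent of $(P_0,C_1,C_2)$, then $\mathbb E\,\mathcal L(\mathbf a,P_\infty[\kappa(\mathbf a)])\ge\Psi(\theta_j)$ for every $j$.*

**Proof.** Condition on $(P_0,C_1,C_2)$ and write $P=P_\infty[\kappa(\mathbf a)]$. We claim that

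$$
\mathbb E\big[\varphi_j(a_i)P_{ii'}\varphi_{j'}(a_{i'})\big]=\delta_{jj'}\big((I+\theta_jC_1)^{-1}\big)_{ii'} . \tag{5.1}
$$

Expand (4.2) in its finite Neumann series. With $C=C[\kappa(\mathbf a)]$, the entry $P_{ii'}$ is a sum of terms

$$
(-1)^p(P_0)_{u_0v_0}C_{v_0u_1}(P_0)_{u_1v_1}\cdots C_{v_{p-1}u_p}(P_0)_{u_pv_p},\qquad u_0=i,\quad v_p=i' .
$$

In a nonzero term, $\ell(u_0)\ge\ell(v_0)>\ell(u_1)\ge\ell(v_1)>\cdots$. The sets $\{u_t,v_t\}$ are therefore disjoint.

Split each factor $C$ into its $C_1$ part, which is odd in the signs at both ends, and its $C_2$ part, which is even. The factor $\varphi_j(a_{u_0})$ is odd in $s_{u_0}$. Averaging over this sign annihilates the term unless $v_0=u_0$ and the next random factor is odd. The same argument applies in turn to $s_{u_1},\dots,s_{u_p}$. The surviving terms have expectation

$$
(-1)^p(C_1)_{u_0u_1}\cdots(C_1)_{u_{p-1}u_p}\,\langle\varphi_j,L_k^p\varphi_{j'}\rangle ,
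$$

and summing them gives (5.1).

By the Cauchy–Schwarz inequality and (5.1),

$$
\frac1n\mathbb E\|Pf_\theta(\mathbf a)\|^2\ge\Big(\frac1n\mathbb E\,\varphi_j(\mathbf a)^\top Pf_\theta(\mathbf a)\Big)^2=\frac{|\theta_j|^{2r}}J\,q(\theta_j)^2 .
$$

Likewise $\mathbb EP_{ii'}^2\ge((I+\theta_jC_1)^{-1})_{ii'}^2$ for $i\ne i'$, and both matrices have unit diagonal. $\square$

Small variance makes $q$ close to a polynomial of low degree. Small bias requires $q$ to fall quickly from $q(0)=1$ on both sides of the origin. We play these against each other, as in the polynomial method of [15].

**Lemma 5.2.** *If $J\le n^{1/(1+2r)}$, then $\displaystyle\sup_{0<|t|\le\theta_*}\Psi(t)\ge c_r'\,J^{-1}n^{-2r/(1+2r)}$, where $c_r'>0$ depends only on $r$.*

**Proof.** Call the supremum $\delta$ and assume it is finite. Put $s=2n\delta+1$ and $W=I-(I+\theta_*C_1)^{-1}$. By Markov's inequality, the event $\mathsf G=\{\|W\|_F^2\le s\}$ has probability at least $1/2$.

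After reordering, $W$ is strictly lower triangular. Let $w_i$ be the squared norm of its $i$th row. The Cauchy–Schwarz inequality gives

$$
\|\mathrm{row}_i(W^p)\|^2\le w_i\sum_{j<i}\|\mathrm{row}_j(W^{p-1})\|^2 .
$$

By induction, $\|W^p\|_F^2\le\sum_{i_1>\dots>i_p}w_{i_1}\cdots w_{i_p}\le s^p/p!$ on $\mathsf G$, an estimate known from [11]. Moreover,

$$
(I+t\theta_*C_1)^{-1}=(I-W)\sum_{p\ge0}(1-t)^pW^p .
$$

Let $N=\lceil44s\rceil$. For $|t|\le1$ and $p>N$, we have $\|(1-t)^pW^p\|\le(4es/p)^{p/2}\le2^{-p}$ on $\mathsf G$. Hence $\bar q(t)=\mathbb E[q(t\theta_*)1_{\mathsf G}]$ differs on $[-1,1]$ by at most $(1+\sqrt s)2^{-N}\le1/30$ from a polynomial $\Pi$ of degree at most $N$. In particular $\Pi(0)\ge14/30$.

Bernstein's inequality gives $|\Pi'|\le2N\max_{[-1,1]}|\Pi|$ on $[-1/2,1/2]$. Therefore $|\Pi|$ attains at least half its maximum at some $t$ with $1/(4N)\le|t|\le1$. At this point $|\bar q(t)|\ge1/5$, and so

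$$
\delta\ge\Psi(t\theta_*)\ge\frac1{25J}(16JN)^{-2r}\ge\frac1{25J}(720Js)^{-2r}.
$$

Put $v=J\delta n^{2r/(1+2r)}$. Then $Js\le(2v+1)n^{1/(1+2r)}$, so $v\ge\frac1{25}(720(2v+1))^{-2r}$. This bounds $v$ below in terms of $r$. $\square$

### 5.2. Lower bound for definite kernels

**Theorem 5.3.** *For every $r>0$ there are constants $c_r,C_r>0$ with the following property. Let $m,J$ be positive integers with $J\le m^{1/(1+2r)}$. There are a finite set $X$, a symmetric kernel $K:X\times X\to\{-1,0,1\}$, and a family $\mathcal Q\subset\mathcal P_r(K)$ on which $L_K$ has rank $2J$, such that:*

(i) *for every $\rho\in\mathcal Q$, the network (1.1) with $\lambda=m^{-3}$ satisfies*

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|^2_{L^2_{\rho_X}}\le C_r\big(J/m+m^{-2r}\big);
$$

(ii) *for any definite methods $\mathcal M_1,\dots,\mathcal M_J$ on $X$, some $\rho\in\mathcal Q$ satisfies*

$$
\min_{1\le j\le J}\mathcal R(\mathcal M_j,\rho)\ge c_r\,J^{-1}m^{-\frac{2r}{1+2r}} .
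$$

For example, let $J=1$ and $r=1/2$. The outputs then satisfy $|y|\le2$. The network has mean square error $O(m^{-1})$, while every definite method has worst case error at least $c\,m^{-1/2}$.

**Proof.** We take $X=X_d$ and $\mathcal Q=\mathcal Q_d$ for a suitable $d$. Part (i) is Lemma 2.3.

Let $c_r=c_r'/8$ and $\delta_0=c_rJ^{-1}m^{-2r/(1+2r)}$. Suppose that (ii) fails for every $d$. We obtain $J$ sequences of methods, whose matrices on $n=m+1$ points we denote by $\Gamma_{d,j}$.

Pass to subsequences so that, for each $j$, one of two alternatives holds. Either the conclusion of Theorem 4.1 holds, with associated function $\Psi_j$. Or there are a simple pattern $\kappa$ and $p>0$ such that

$$
\liminf_d\Pr\{\|P(\Gamma_{d,j})\|_F>B\mid\mathsf E_\kappa\}\ge p\qquad\text{for all }B .
$$

In the first case, Lemma 5.2 provides $\theta_j$ with $\Psi_j(\theta_j)>2\delta_0$. In the second, put $\theta_j=\theta_*$. For this vector $\theta$ there is $B<\infty$ such that, for every $j$,

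$$
\liminf_d\ \mathbb E_{\mathbf a\sim\pi_\theta^n}\,\mathbb E\big[\min\{\mathcal L(\mathbf a,P(\Gamma_{d,j})),B\}\bigm|\mathsf E_{\kappa(\mathbf a)}\big]>2\delta_0 . \tag{5.2}
$$

In the first case this follows from Theorem 4.1, Lemma 5.1 and monotone convergence. In the second case the left side tends to infinity with $B$, because every simple pattern has positive probability under $\pi_\theta^n$.

Now draw independent uniform points $x_{a,p}\in X_d$, $p\le\mu$, and condition on the pattern required of a planting. By Lemma 2.2 this event has probability bounded below, so the points are distinct with conditional probability $1-o(1)$.

Let $Y_j$ be the expected loss of the $j$th method at the points $x_{a_1,p_1},\dots,x_{a_n,p_n}$, with $\mathcal L$ truncated at $B$. The expectation is over $\mathbf a$, uniform indices $p_1,\dots,p_n$, and the tags. By (2.1), $Y_j$ is at most the risk under the planted distribution.

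Among $2n$ independent indices $p_i$, a repetition has probability $O(n^2/\mu)$. Applying Lemma 2.2 to one sample, and to two disjoint samples, we obtain from (5.2)

$$
\mathbb EY_j\ge2\delta_0-O(Bn^2/\mu)-o(1),\qquad\operatorname{Var}Y_j\le O(B^2n^2/\mu)+o(1).
$$

Take $\mu$ large and then $d$ large. By Chebyshev's inequality, some planting has $Y_j\ge\delta_0$ for all $j$. This contradicts the choice of the methods. $\square$

### 5.3. Upper bound for definite kernels

**Theorem 5.4.** *There are absolute constants $C_0,m_0$ with the following property. Let $K$ be any continuous kernel on a compact metric space, let $0<r\le1$, and let $m\ge m_0$. There is a definite method with a kernel of the form (4.4), depending only on $K,m,r$, such that*

$$
\sup_{\rho\in\mathcal P_r(K)}\mathcal R(\mathcal M,\rho)\le C_0(\log m)^4\,m^{-\frac{2r}{1+2r}} .
$$

By Theorem 4.2, it suffices to find a recursion (4.3) with this rate. Online gradient descent [18] is unstable in the presence of negative eigenvalues. We therefore move the spectrum to the imaginary axis and integrate the residuals to an order slightly below one. Using fractional order to keep a phase margin at every gain is an idea from Bode's feedback theory [4].

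Below, $\lesssim$ hides absolute constants and $m$ is large. Set

$$
\varepsilon=\frac1{\log m},\qquad\eta=\frac\varepsilon8,\qquad\nu=m^{-\frac1{1+2r}},\qquad R=e^\nu\le2,
$$

$$
\beta(z)=(1-R^{-2}z)^{1-\varepsilon},\qquad h(z)=\frac{\eta z}{\beta(z)}=\sum_{l\ge1}h_lz^l .
$$

Let $n_k=n_0R^{2k}$ for $0\le k<T$, with $\sum_kn_k=m/2$. Take $T$ as large as possible subject to $n_0\ge\varepsilon^{-2}$. Then $n_0\le5\varepsilon^{-2}$ and $T\le1/(\varepsilon\nu)$.

A tag is a triple $(\iota,k,\tau)$ of independent variables. Here $\iota\in\{1,2\}$ and $\tau\in\{\pm1\}$ are uniform, and the level $k$ has probability $2n_k/m$. Define

$$
\mathcal K(\zeta,\zeta')=\tau'K(x,x')-\tau K(x',x),\qquad
C(\zeta,\zeta')=1_{\{\iota=\iota',\,k>k'\}}\,\frac{h_{k-k'}}{n_{k'}}\,\mathcal K(\zeta,\zeta'). \tag{5.3}
$$

Theorem 5.4 is a consequence of Theorem 4.2 and the next estimate.

**Theorem 5.5.** *For $0<r\le1$, $m\ge m_0$ and $\rho\in\mathcal P_r(K)$, the recursion given by (4.3) and (5.3) satisfies*

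$$
\mathbb E\big(\hat g(\zeta)-f_\rho(x)\big)^2\lesssim\varepsilon^{-2}\nu^{2r}+\frac{\varepsilon^{-4}}{m\nu}.
$$

**Proof.** *Step 1: a linear system.* A prediction uses only the sample points with the same $\iota$ as the test point. Their number is binomial with parameters $m$ and $1/2$. If $p_t$ denotes the Poisson probability function with mean $t$, then by Stirling's formula

$$
\binom mj2^{-m}=p_{m/2}(j)\,\frac{p_{m/2}(m-j)}{p_m(m)}\lesssim p_{m/2}(j).
$$

At the cost of a constant factor, we may thus assume that these points form independent batches $B_0,\dots,B_{T-1}$, one for each level, whose sizes are Poisson with means $n_k$.

We work in the $L^2$ space of the pair $(x,\tau)$. The integral operator $A$ of $\mathcal K$ acts by

$$
A(f+\tau g)=L_Kg-\tau L_K^*f .
$$

It is skew-adjoint, and $|A|=L_{K_0}\oplus L_{K_1}$. Its eigenvalues are $i\sigma$ with $\sigma\in[-1,1]$. For almost every $\zeta$, the singular value decomposition and Assumption 1 show that $\mathcal K_\zeta=\mathcal K(\cdot,\zeta)$ is orthogonal to $\ker A$ and that

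$$
\big\||A|^{-1/2}\mathcal K_\zeta\big\|^2=\sum_\ell\sigma_\ell\big(\phi_\ell(x)^2+\psi_\ell(x)^2\big)\le2 . \tag{5.4}
$$

Let $g_k$ be the prediction at level $k$, and put $e_k=f_\rho-g_k$. The risk is $2\mathcal V/m$, where $\mathcal V=\sum_{k<T}n_k\mathbb E\|e_k\|^2$. The recursion reads

$$
g_k=\sum_{j<k}h_{k-j}(Ae_j+\xi_j),\qquad
\xi_j=\frac1{n_j}\sum_{i\in B_j}\big(y_i-g_j(\zeta_i)\big)\mathcal K_{\zeta_i}-Ae_j .
$$

The $\xi_j$ are martingale differences, and they are square integrable by induction. In particular $\mathcal V<\infty$. For a bounded operator $Q$, the variance formula for Poisson sums gives

$$
n_j\,\mathbb E\|Q\xi_j\|^2=\mathbb E\big[(y-g_j(\zeta))^2\|Q\mathcal K_\zeta\|^2\big], \tag{5.5}
$$

where $(\zeta,y)$ is a fresh observation.

Passing to generating functions, we obtain $e_k=S_kf_\rho-\sum_{j<k}Q_{k-j}\xi_j$, where $S_k$ and $Q_l$ are polynomials in $A$. On the eigenspace of $i\sigma$ they act as scalars satisfying

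$$
\sum_kS_k(\sigma)z^k=\frac{\beta(z)}{(1-z)\Delta(z)},\qquad
\sum_lQ_l(\sigma)z^l=\frac{\eta z}{\Delta(z)},\qquad
\Delta(z)=\beta(z)+i\sigma\eta z .
$$

By orthogonality of martingale differences,

$$
\mathcal V\le\sum_{k<T}n_k\|S_kf_\rho\|^2+\sum_{j<T}n_j\sum_{l\ge1}R^{2l}\,\mathbb E\|Q_l\xi_j\|^2 . \tag{5.6}
$$

*Step 2: stability.* We claim that

$$
|\Delta(z)|\ge\frac\varepsilon4\max\{|\beta(z)|,\eta|\sigma|\}\qquad(|z|\le R). \tag{5.7}
$$

If $|\beta|\ge4\eta|\sigma|$, then $|\Delta|\ge|\beta|/2$, which suffices. Otherwise $|1-R^{-2}z|\le|\beta|<\varepsilon/2$. This gives $|z|\ge1/2$ and $|\arg z|\le\pi\varepsilon/4$. Since $|\arg\beta|\le(1-\varepsilon)\pi/2$, the angle between $\beta$ and the line $iz\mathbb R$ is at least $\pi\varepsilon/4$. Hence

$$
|\Delta|\ge\sin(\pi\varepsilon/4)\max\{|\beta|,\eta|\sigma z|\},
$$

and (5.7) follows.

We shall also use that $|\beta(z)|\gtrsim\nu+|\omega|$ and $|1-z|\gtrsim\nu+|\omega|$ for $z=Re^{i\omega}$, $|\omega|\le\pi$.

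*Step 3: variance.* For $\sigma\ne0$, Parseval's identity and (5.7) give

$$
\sum_lR^{2l}|Q_l(\sigma)|^2\lesssim\frac{\eta^2}{\varepsilon^2}\int_{-\pi}^{\pi}\frac{d\omega}{(|\omega|+\eta|\sigma|)^2}\lesssim\frac1{\varepsilon|\sigma|}.
$$

By (5.4), $\sum_lR^{2l}\|Q_l\mathcal K_\zeta\|^2\lesssim1/\varepsilon$. By (5.5) and $n_j\ge\varepsilon^{-2}$, the second sum in (5.6) is

$$
\lesssim\varepsilon^{-1}\sum_{j<T}\big(1+\mathbb E\|e_j\|^2\big)\le\varepsilon^{-2}\nu^{-1}+\varepsilon\mathcal V .
$$

*Step 4: bias.* Let $s(z)=\beta(z)/\Delta(z)$. By (5.7), $|s|\le4/\varepsilon$ on the disc $|z|\le R$. The numbers $S_k(\sigma)-s(1)$ are the Taylor coefficients of $(s(z)-s(1))/(1-z)$, which is analytic on this disc. Thus

$$
\sum_kR^{2k}|S_k(\sigma)-s(1)|^2\lesssim\varepsilon^{-2}\int_{-\pi}^{\pi}\frac{d\omega}{(\nu+|\omega|)^2}\lesssim\varepsilon^{-2}\nu^{-1}.
$$

Next, $|s(1)|\le\min\{1,\beta(1)/(\eta|\sigma|)\}$. Since $\nu\ge1/m$, we have $\beta(1)\le(2\nu)^{1-\varepsilon}\lesssim\nu$. As $r\le1$, it follows that $|\sigma|^r|s(1)|\lesssim\varepsilon^{-1}\nu^r$. By Assumption 2, the first sum in (5.6) is

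$$
\lesssim m\varepsilon^{-2}\nu^{2r}+n_0\varepsilon^{-2}\nu^{-1}.
$$

Altogether $\mathcal V\lesssim m\varepsilon^{-2}\nu^{2r}+\varepsilon^{-4}\nu^{-1}+\varepsilon\mathcal V$. For $m\ge m_0$ the last term can be absorbed on the left. $\square$

### 5.4. Rates for a single kernel

**Corollary 5.6.** *Let $0<r\le1$. There are a compact metric space, a continuous symmetric kernel $K$ on it, and a family $\mathcal Q\subset\mathcal P_r(K)$ of rank two problems such that, for all large $m$,*

$$
c_r(\log m)^{-2r}m^{-\frac{2r}{1+2r}}\le\inf_{\mathcal M}\ \sup_{\rho\in\mathcal Q}\mathcal R(\mathcal M,\rho)\le C_0(\log m)^4m^{-\frac{2r}{1+2r}},
$$

*where the infimum is over all definite methods. The network (1.1) with $\lambda=m^{-3-1/r}$ has mean square error $O(m^{-\min\{1,2r\}})$ uniformly on $\mathcal Q$.*

**Proof.** For each $N\ge3$, take the example of Theorem 5.3 for sample size $N$ and $J=1$. Multiply its kernel by $t_N=1/\log N$ and its regression functions by $t_N^r$. This preserves both assumptions.

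Let $X$ be the one-point compactification of the disjoint union of these finite sets, and let $K$ vanish outside the diagonal blocks. Then $K$ is continuous, because $t_N\to0$. Let $\mathcal Q$ be the union of the rescaled families.

By (2.1), rescaling the regression function leaves at least a fraction $t_N^{2r}$ of the risk. The block $N=m$ therefore gives the lower bound. The upper bound is Theorem 5.4.

On block $N$, the network acts as the unscaled network with parameter $\lambda/t_N^2$. If $t_N^{2r}\ge1/m$, this parameter is at most $m^{-3}$, and the computation in Lemma 2.3 applies. Otherwise the same computation bounds the squared bias by $\|f_\rho\|^2\le1/m$ and the variance by $4/m$. $\square$

## 6. Discussions

For $0<r\le1$, the capacity independent benchmark of [17] is constructible up to logarithms: knowledge of $K$ and independent tags are enough. In general, no definite kernel fixed before sampling has a better exponent, even when $L_K$ has only two nonzero eigenvalues. On these problems the indefinite network profits from the decay of the spectrum and ridge regression does not.

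The two bounds have different scopes. The lower bound places no condition on the continuity, norm or conditioning of the competing kernel. It concerns the mean square error of the untruncated estimator, and it uses marginals concentrated on unknown subsets of a very large space. We make no claim about truncated estimators, bounds in probability, marginals of full support, or kernels and parameters selected from the sample.

The upper bound is statistical. The diagonal of (4.4) ranges over many orders of magnitude, so in practice one would run the recursion (4.3) directly. We do not know whether the logarithmic factor is necessary. For $r>1$, our results place the worst case exponent of the mean square error between $2/3$ and $2r/(1+2r)$, and its value remains open.
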